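# The Price of Dual Feasibility in the Bound Escalation Method: Exponential Lower Bounds for Full Bounding Forms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glover's pseudo primal-dual algorithm works with a bounding form of a single column. If the pivot element is Δ, it regains dual feasibility within Δ pivots, and it advances the objective at least as far as a simplex pivot. A dual feasible bounding form on all the columns of an optimal linear programming basis (a *full form*) would do more, since escalating its bounds solves Gomory's group problem. We determine the cost of this improvement for knapsack problems in m variables with distinct coefficients, a prime pivot Δ that is the largest coefficient, unit reduced costs, and a large right-hand side.

Dual feasible full forms always exist for these problems. Suppose, however, that the coefficients, together with 0 and −1, contain no three-term progression modulo Δ. Then any procedure that rounds or branches only on the variables of such forms needs at least $\binom{m}{\lambda}/\Delta^3$ operations to pass the simplex bound by more than λ. This holds even if the procedure changes forms at will and retains every bound it derives.

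In the worst case, the number of operations needed to close the integrality gap is $\exp(\Delta^{1/2+o(1)})$. For fixed m ≥ 6 it lies between constant multiples of $\Delta^{m-5}$ and $\Delta^{m-1}$. On some problems the number is exponential in m, although Glover's algorithm, which passes through a dual infeasible form, solves them in $m^{1+o(1)}$ pivots.

## 1. Introduction

The bound escalation method [9] transforms an integer program until some of its columns display a sign pattern called a bounding form. It then reads lower bounds for the variables from those columns. In [10] Glover describes forms with any number of columns, but develops his pseudo primal-dual algorithm for a single column. His Theorems 4 and 5 show that such a form can be created in one step, that dual feasibility can afterwards be restored, and that the net advance is no less than that of a simplex pivot.

This paper asks how far those theorems can be improved by using all the columns of a basis at once. The possible gain is large, for a dual feasible form of that size yields the integer optimum over the basis. We show that the gain comes exponentially slowly, however the forms are chosen, on problems whose coefficients are polynomial in the number of variables. The cause is that the sign pattern and dual feasibility together leave the tableau essentially one shape.

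The lower bounds concern full forms that appear explicitly in the tableau. They do not apply to forms with fewer columns, to forms made from combinations of columns, or to tableaus with adjoined rows.

Section 2 describes the problems. Section 3 reviews bounding forms and related work. Section 4 defines the procedures to which the bounds apply and outlines the argument. The theorems are stated and proved in Section 5, and Section 6 gives two examples.

## 2. Notation and Description of the Problems

Throughout, Δ is a prime, m ≥ 2, the numbers $t_1,\dots,t_{m-1}$ are distinct integers between 2 and Δ − 1, and $c_0\ge\Delta^2$ is an integer. We put $t_0=0$ and $t_m=1$. The problem is

$$
\begin{aligned}
\text{Minimize}\quad & wb=\sum_{i<m}(\Delta-t_i+1)w_i+\Delta w_m\\
\text{subject to}\quad & \sum_{i<m}(\Delta-t_i)w_i+\Delta w_m\ge c_0,\qquad w\ge0,\ \ w\text{ integer}.
\end{aligned}\tag{1}
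$$

As in [10], w is a row vector and constraints are columns. We call (1) **progression-free** if $2t_i\not\equiv t_j+t_l \pmod\Delta$ whenever $i,j,l\in\{0,\dots,m\}$ and $j,l\ne i$.

Let $x_i=w_i$ for i < m, and let $x_m$ be the slack of the knapsack constraint. Thus $x=wF-c$, where $c=(0,\dots,0,c_0)$ and F is an integer matrix of determinant Δ. Write $|x|=x_1+\dots+x_m$ and $t\cdot x=t_1x_1+\dots+t_mx_m$. Direct substitution gives

$$
wb=c_0+|x|,\qquad \Delta(w_1+\dots+w_m)=c_0+t\cdot x. \tag{2}
$$

Hence w is integer exactly when x is integer and $t\cdot x\equiv-c_0 \pmod \Delta$. Likewise the rows of F generate the lattice

$$L=\{x\in\mathbb Z^m:\ t\cdot x\equiv0 \pmod\Delta\}.$$

Since $c_0\ge\Delta^2$, every real x ≥ 0 with |x| ≤ Δ has $w_m\ge0$, and so is feasible for the linear relaxation. The columns of F therefore form an optimal basis. It is reached by one simplex pivot on the element Δ, and the simplex bound is $c_0$.

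We write $c_0+\gamma$ for the integer optimum and call γ the **gap**. The congruence can be met with $x_m$ alone, so γ < Δ. In particular, discarding the condition $w_m\ge 0$, which gives Gomory's group problem [11], does not change the optimal solutions.

Inequalities between vectors and the rounding ⌈·⌉ are taken componentwise, and $e_i$ is the ith unit vector.

## 3. An Outline of Escalation with Full Forms

**3.1. Full forms.** Integer row operations replace w by $y=wU^{-1}$, where U is unimodular. The constraints x ≥ 0 become $yM\ge c$ with $M=UF$, and the cost vector becomes $Ub=M\mathbf 1$.

We call M a **full form** if its diagonal entries are positive and its other entries are nonpositive. It is **dual feasible** if $M\mathbf 1\ge0$. We do not require the rows to be lexicographically negative, so the lower bounds hold under every rule for breaking ties.

**3.2. The graph of a form.** A dual feasible full form defines a directed multigraph without loops on the vertices 1, …, m and a *sink* 0. There are $a_{ij}=-M_{ij}$ arcs from i to j ≠ i, and $a_{i0}=(M\mathbf 1)_i$ arcs from i to the sink. The number of arcs leaving i is $d_i=M_{ii}$. Since row i belongs to L,

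$$\sum_j a_{ij}(t_i-t_j)\equiv0\pmod\Delta. \tag{3}$$

The residues $t_j$ are distinct, so $d_i\ge2$. If the problem is progression-free, then $d_i\ge3$.

For $W\subseteq\{1,\dots,m\}$ let $M_W$ be the principal submatrix on W, and put $\tau(W)=\det M_W$, with τ(∅) = 1. By the matrix-tree theorem, τ(W) is the number of ways to choose one outgoing arc at each vertex of W without creating a cycle. Since |det M| = Δ, exactly Δ spanning trees are directed to the sink.

In particular every vertex has a path to the sink, so the series

$$M_W^{-1}=\sum_{n\ge0}P_W^{\,n}\operatorname{diag}(1/d_i),\qquad P_W=(a_{ij}/d_i)_{i,j\in W}, \tag{4}$$

converges. It shows that $M_W^{-1}\ge0$, and that entry (i, j) is positive exactly when j can be reached from i inside W.

**3.3. Escalation.** For a dual feasible full form, every solution of $yM\ge c$ satisfies $y\ge cM^{-1}\ge 0$. The componentwise minimum of two solutions is again a solution. Hence there is a least integer solution $y^*$, and by dual feasibility it solves (1).

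Escalation starts with the lower bounds $\ell=\lceil cM^{-1}\rceil$ and increases them until $\ell M\ge c$ [10, Section 3.2]. By an **elementary step** we mean choosing a column j violated by ℓ and raising $\ell_j$ to the least integer that satisfies it. Such a step preserves $\ell\le y^*$, so the process ends at $y^*$.

**3.4. Relation to earlier work.** The matrix M is the reduced Laplacian of its graph, and escalation is a version of chip-firing. Bond and Levine [2] discuss the solution of monotone integer programs by such processes, and Chandrasekaran [3] studies their solution by repeated linear programming and rounding. Perkinson, Perlman and Wilmes [15] prove that every integer lattice of full rank is generated by a reduced Laplacian. The existence of a dual feasible full form for (1) is a case of their theorem.

It is known that an individual form can be slow. Eriksson [7] gives directed graphs with exponentially long chip-firing games, and monotone integer systems are NP-hard by a result of Lagarias [14]. Branching on the original variables can also be exponential on simple knapsack problems (Jeroslow [12]). In all these results the variables are given. The first stage of the bound escalation method is free to choose them, and we know of no earlier lower bound that holds for every such choice.

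Our proofs use three existing tools.

- The first is the directed s–t numbering of Plehn and of Cheriyan and Reif [4, 8]. Daligault and Thomassé [5] used it in a related way to find trees with many leaves.
- The second is the counting of points in strips, used for branching proofs by Dantchev, Galesi, Ghani and Martin [6].
- The third is Behrend's theorem [1]: there are sets of n positive integers, with largest element $n^{1+o(1)}$, that contain no three-term arithmetic progression.

## 4. The Procedures Considered

We allow a procedure much more than elementary steps. A **form variable** is a component of $wU^{-1}$ for any U that gives a dual feasible full form. A **strip** is a set

$$\{w\in\mathbb R^m:\ n-1<y_j<n\},$$

where $y_j$ is a form variable and n is an integer. A strip contains no integer w. A procedure runs as follows.

1. Begin with the feasible region of the linear relaxation of (1).
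2. Choose any dual feasible full form, and delete from the region one strip of one of its variables.
3. Take as the current bound the least value of wb over what remains. Stop, or return to 2.

Only deletions are counted. If the information at hand implies $y_j\ge\mu$, then one deletion yields $y_j\ge\lceil\mu\rceil$. Thus an elementary step costs one deletion, as does the rounding of a bound obtained by linear programming from all earlier bounds. A branching on a form variable also costs one deletion, and so does a split cut derived from that branching.

For an integer λ with 0 ≤ λ < γ, let **T(λ)** be the least number of deletions that raise the bound above $c_0+\lambda$. Since the costs are integers, T(γ − 1) is the number needed to **close the gap**.

The argument has two parts. Because the graph of a form has only Δ spanning trees, it must consist of a small block followed by a long chain. Along the chain, the differences between successive rows of $M^{-1}$ grow geometrically. A strip therefore contains few points with integer x, and all such points of low cost must be deleted before the bound can rise.

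## 5. Lemmas, Theorems, and Proofs

**Theorem 1.** *Let M be a dual feasible full form for (1). The vertices can be renumbered, with the sink numbered m + 1, so that the following hold for some nonempty block B = {1, …, k}.*

*(i) Every arc from B ends in B or at k + 1, and τ(B) = Δ.*

*(ii) Each vertex i with k < i ≤ m sends exactly one arc to i + 1, and all its other arcs to vertices below i.*

*(iii) If k < m, every vertex of B can be reached from k + 1 through vertices of B.*

*(iv) $\prod_{i\in W}(d_i-1)\le\tau(W)^2$ for every W ⊆ B.*

*In particular, $2^k\le\Delta^2$ if the problem is progression-free.*

Whenever we renumber, $x_i$, $t_i$ and all other data move with their vertices. The proof uses the following published result. It is the existence of a low-high order for a flat dominator tree [8], with the arcs reversed; see also [4].

**Lemma 1.** *Let every vertex of a directed graph have a path to v. Suppose that, for each i ≠ v, no vertex other than i and v lies on all paths from i to v. Then the vertices other than v can be ordered so that each has either an arc to v, or arcs to both an earlier and a later vertex.*

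**Proof of Theorem 1.** Call a nonempty set W ⊆ {1, …, m} a *pocket* with *exit* v ∉ W if all arcs from W end in W ∪ {v}. The whole set is a pocket whose exit is the sink. Let B be a pocket that is minimal under inclusion, and let v be its exit.

By (3), $M_B$ annihilates modulo Δ the nonzero column $(t_i-t_v)_{i\in B}$. Hence Δ divides τ(B).

Merge B into v, and let τ′ be the number of spanning trees directed to the sink in the resulting graph. A choice of arcs in the original graph is acyclic exactly when its part on B is acyclic and its remaining part is acyclic after merging. Thus Δ = τ(B)τ′. It follows that τ(B) = Δ and τ′ = 1.

Consider the unique tree of the merged graph. Suppose it has a leaf other than v and the sink. That leaf has at least two outgoing arcs, none of them a loop, and each of them would complete a tree. This contradicts uniqueness.

So either v is the sink and B contains all other vertices, or the tree is a single path from v to the sink. Number B first, and then the vertices along the path. Any further arc from a vertex of the path to a later vertex would give a second tree. This proves (i) and (ii).

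If k < m, then k + 1 has an arc into B, because $d_{k+1}\ge2$. The vertices of B reachable from k + 1 through B therefore form a pocket. Minimality gives (iii).

Now suppose that some u ∈ B lies on all paths to v from some other vertex of B. The set of all such other vertices is a pocket with exit u, which contradicts minimality. Lemma 1 therefore supplies an order of B.

For i ∈ W ⊆ B, let $\alpha_i$ count the arcs from i that do not end at a later vertex of W. Let $\beta_i$ count those that do not end at an earlier vertex of W. Then $\alpha_i,\beta_i\ge1$ and $\alpha_i+\beta_i\ge d_i$, so $\alpha_i\beta_i\ge d_i-1$. Arcs that are all of the first kind cannot form a cycle, nor can arcs that are all of the second kind. Hence $\prod_W\alpha_i$ and $\prod_W\beta_i$ are each at most τ(W), which proves (iv).

The last assertion is (iv) with W = B and $d_i\ge3$. ∎

**Theorem 2.** *If problem (1) is progression-free and 0 ≤ λ < γ, then*

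$$T(\lambda)\ \ge\ \Delta^{-3}\sum_{j\le\lambda}\binom mj .$$

We prepare the proof with two lemmas, both stated in the numbering of Theorem 1. Let $H_i$ be row i of $M^{-1}$, let $H_{m+1}=0$, and put $R_i=H_i-H_{i+1}$. The variables of the form are

$$y=cM^{-1}+\sum_i x_iH_i. \tag{5}$$

**Lemma 2.** *Suppose that k < m.*

*(a) For j ∈ B, the vector $H_j-H_{k+1}$ is row j of $M_B^{-1}$, extended by zeros.*

*(b) For i > k, the vector $R_i-e_i$ is nonnegative and vanishes in positions i, …, m. For i > k + 1 we have $R_i\ge(d_i-1)R_{i-1}$.*

*(c) $R_{k+1}$ is positive in every position of B.*

*(d) Columns k + 1, …, m of $M^{-1}$ are integer.*

**Proof of Lemma 2.** Row i of the identity $MM^{-1}=I$ reads $\sum_j a_{ij}(H_i-H_j)=e_i$. For i ∈ B this is

$$\sum_{j\in B}M_{ij}(H_j-H_{k+1})=e_i,$$

which gives (a). For i > k it is

$$R_i=e_i+\sum_{j<i}a_{ij}(H_j-H_i),\qquad\text{where}\quad\sum_{j<i}a_{ij}=d_i-1. \tag{6}$$

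If j > k, then $H_j-H_i=R_j+\dots+R_{i-1}$. If j ∈ B, then $H_j-H_i$ is $R_{k+1}+\dots+R_{i-1}$ plus the nonnegative vector in (a). Induction on i now gives (b).

The same induction shows that $R_i$ is integer outside B for i > k. Together with (a), this gives (d). Finally, (c) follows from (6) with i = k + 1, using (a), (4) and Theorem 1(iii). ∎

**Lemma 3.** *Let g ≥ 2 be an integer such that $d_i-1\ge g$ for all i > k. Then a strip of any variable of M contains at most $\Delta g^k$ of the points with $x\in\{0,\dots,g-1\}^m$.*

**Proof of Lemma 3.** We may assume k < m. Let the strip belong to $y_j$. If j > k, then (5) and Lemma 2(d) show that $y_j$ is integer at all the points in question. The strip then contains none of them.

Let j ∈ B. For k < i ≤ m + 1, let $V_i$ be component j of $R_{k+1}+\dots+R_{i-1}$, so that $V_{k+1}=0$. Lemma 2(b) and (c) give $V_{i+1}>gV_i$. By induction,

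$$V_{i+1}>(g-1)(V_{k+1}+\dots+V_i)\qquad(k<i\le m). \tag{7}$$

For i > k, component j of $H_i$ is $V_{m+1}-V_i$. Suppose that two of the points agree on B and give the same value of $y_j$. Their difference ε has $|\varepsilon_i|\le g-1$ and satisfies

$$\Big(\sum_{i>k}\varepsilon_i\Big)V_{m+1}=\sum_{i>k}\varepsilon_iV_i .$$

By (7), the integer $\sum\varepsilon_i$ must be zero. Further applications of (7) give $\varepsilon_m=0$, then $\varepsilon_{m-1}=0$, and so on down to $\varepsilon_{k+2}=0$. Hence $\varepsilon_{k+1}=0$ as well.

A point is therefore determined by its coordinates in B and its value of $y_j$. There are $g^k$ choices for those coordinates. The value is a multiple of 1/Δ, and fewer than Δ such values occur in the strip. ∎

**Proof of Theorem 2.** The points with $x\in\{0,1\}^m$ and |x| ≤ λ are feasible for the linear relaxation and cost at most $c_0+\lambda$. All of them must be deleted.

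Although the numbering in Theorem 1 depends on the form, this set of points does not. Lemma 3 with g = 2 shows that any strip of any form contains at most $\Delta2^k\le\Delta^3$ of them. ∎

**Remark 1.** For progression-free problems with Δ bounded by a polynomial in m, polynomially many deletions thus advance the bound only a constant beyond the simplex bound. The hypothesis is also typical. If $t_1,\dots,t_{m-1}$ are chosen at random, it holds with probability $1-O(m^3/\Delta)$, since there are $O(m^3)$ congruences to avoid.

The next theorem shows that a single form comes close to the bound of Theorem 2.

**Theorem 3.** *Every problem (1) has a dual feasible full form. For 0 ≤ λ < γ,*

$$T(\lambda)\le3m\binom{m+\lambda}{m-1}.$$

**Proof of Theorem 3.** We use a chain in the manner of [15]. Number the sink m + 1, so that $t_{m+1}=0$. Give vertex 1 exactly Δ arcs, all ending at 2. Give each vertex i with 2 ≤ i ≤ m one arc to i + 1 and $a_i$ arcs to 1, where

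$$a_i(t_i-t_1)\equiv t_{i+1}-t_i\pmod\Delta,\qquad 0\le a_i<\Delta .$$

Then (3) holds, so the rows of the corresponding matrix M lie in L. A spanning tree cannot use an arc ending at 1, so det M = Δ. Hence $MF^{-1}$ is unimodular, and M is a dual feasible full form with B = {1}.

Start with ℓ = 0. In each *round*, let p be the least real solution of $yM\ge c$, $y\ge\ell$, and replace ℓ by ⌈p⌉. A round takes at most m deletions. At its start, the current bound is at least the cost of p.

It suffices to count the rounds in which p costs at most $c_0+\lambda$. We do this by a lexicographic labelling of the kind used by Kolokolov [13].

In such a round p is not integer, since λ < γ. Put $x=pM-c$ and $S_i=x_1+\dots+x_i$. Then $0\le S_1\le\dots\le S_m\le\lambda$, and (5) becomes

$$p=cM^{-1}+\sum_i S_iR_i,\qquad R_1=e_1/\Delta .$$

By Lemma 2, for i ≥ 2 the difference $p_i-S_i$ is a fixed integer plus a fixed integer combination of $S_{i+1},\dots,S_m$. Let j be the last position in which p is not integer. Then $S_{j+1},\dots,S_m$ are integers.

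If j ≥ 2, label the round by $(\lfloor S_j\rfloor,S_{j+1},\dots,S_m)$. The label determines $\lfloor p_j\rfloor$, which is larger in every later round. Hence the label occurs at most once among rounds with j ≥ 2.

If j = 1, use the label $(S_2,\dots,S_m)$. It confines $p_1$ to an interval of length λ/Δ < 1, on which $\lfloor p_1\rfloor$ takes at most two values. Hence the label occurs at most twice among rounds with j = 1.

Every label is a nondecreasing sequence of at most m − 1 integers between 0 and λ. There are at most $\binom{m+\lambda}{m-1}$ such sequences, and the theorem follows. ∎

We now compare these procedures with the algorithm of [10].

**Theorem 4.** *For each m ≥ 2 there is an integer $N=m^{1+o(1)}$ with the following property. For every prime Δ > (m + 1)N there is a progression-free problem (1), with gap m + 1, such that:*

*(i) Glover's pseudo primal-dual algorithm solves it in at most N + 1 pivots;*

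*(ii) one rounding of a variable of a dual infeasible full form closes the gap;*

*(iii) closing the gap with dual feasible full forms takes at least $2^m/\Delta^3$ deletions.*

*Moreover, the largest value of T(γ − 1) over all problems (1) with pivot Δ and positive gap is $\exp(\Delta^{1/2+o(1)})$.*

**Proof of Theorem 4.** Take a Behrend set of m − 1 positive integers, with largest element N′. Add 2N′ to each element to obtain $t_1,\dots,t_{m-1}$. Their maximum is N = 3N′, attained at an index v.

These numbers, together with 0 and 1, contain no three-term progression. Indeed the number 2 is absent, and $2t_i\ge4N'+2>N+1$ for 0 < i < m. Since Δ > 2N, the problem is progression-free.

Put r = (m + 1)N and $c_0=\Delta(\Delta+1)-r$. By (2), rounding the bound $w_1+\dots+w_m\ge c_0/\Delta$ gives $t\cdot x\ge r$, and hence |x| ≥ m + 1. The point $x=(m+1)e_v$ has integer w and attains this value. Thus γ = m + 1.

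We follow the algorithm of [10, Section 4]. Its Step 2 pivots on Δ and subtracts row m once from every other row. Row i < m then has cost $1-t_i<0$ and knapsack entry $-t_i$. The columns of F now make up a triangular full form, whose last variable is $w_1+\dots+w_m$. This proves (ii).

The current solution is $w=(\Delta+1)e_m$, with slack r. Step 4 selects the row with the largest ratio $(t_i-1)/t_i$, which is row v. It moves to the optimal solution $x=(m+1)e_v$, whose slack is zero. Later applications of Step 4 therefore leave the solution unchanged.

The pivot elements of Step 4 are strictly decreasing positive integers [10, Remark 5], and the first is N. Dual feasibility is thus restored after at most N of them, and the algorithm stops. This proves (i).

Assertion (iii) is Theorem 2 with λ = m. For a given large Δ we may take $m=\Delta^{1/2-o(1)}$, which gives the lower half of the last assertion.

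For the upper half, consider any problem (1). By the Cauchy–Davenport theorem, sums of n members of $\{t_0,\dots,t_m\}$ take at least min(Δ, nm + 1) values modulo Δ. Hence γ ≤ ⌈(Δ − 1)/m⌉. Since m < Δ, it follows that (m − 1)γ ≤ 2Δ. For nonnegative integers a and b,

$$\binom{a+b}{a}=\sum_j\binom aj\binom bj\le\sum_j\frac{(ab)^j}{(j!)^2}\le e^{2\sqrt{ab}} .$$

Theorem 3, with a = m − 1 and b = γ, now gives $T(\gamma-1)\le3\Delta e^{3\sqrt\Delta}$. ∎

For fixed m, Theorem 3 gives $T(\gamma-1)=O(\Delta^{m-1})$. This exponent is correct to within an additive constant.

**Theorem 5.** *For each m ≥ 6 there is a constant $\kappa_m>0$ such that, for every sufficiently large prime Δ, some problem (1) has*

$$T(\gamma-1)\ge\kappa_m\Delta^{m-5}.$$

To construct the problems, let $q_0,\dots,q_m$ be the first m + 1 primes and let Q be their product. Put

$$X_i=Q/q_i,\qquad K=Q^9,\qquad z_i=KX_i+X_i^2,\qquad N=KQ .$$

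The $z_i$ are distinct integers between 0 and N, and they depend only on m. For a prime $\Delta>8N^3$, choose the $t_i$ and $c_0\ge\Delta^2$ so that

$$(z_m-z_0)t_i\equiv z_i-z_0,\qquad -(z_m-z_0)c_0\equiv\frac{\Delta-1}2\pmod\Delta .$$

**Lemma 4.** *Every dual feasible full form for this problem has k ≤ 4, and has $d_i-1\ge\Delta/(2N)$ for all i > k.*

**Proof of Lemma 4.** Put $\omega_i=\sum_j a_{ij}(z_i-z_j)$. By (3), $\omega_i$ is a multiple of Δ. Call i *exact* if $\omega_i=0$. An inexact vertex has $d_iN\ge\Delta$, and hence $d_i-1\ge\Delta/(2N)$.

Let i be exact. The prime $q_j$ divides $z_l$ precisely when l ≠ j. Reducing $\omega_i=0$ modulo $q_j$ therefore shows that $q_j$ divides $a_{ij}$ for every j ≠ i. In particular no $a_{ij}$ equals 1. By Theorem 1(ii), every vertex i with k < i ≤ m is thus inexact. This proves the second assertion.

To bound k, we use the identity

$$z_j-z_i=(K+2X_i)(X_j-X_i)+(X_j-X_i)^2 .$$

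For exact i, it shows that $\sum_j a_{ij}(X_j-X_i)^2$ is a positive multiple of $K+2X_i$. Each square is at most $Q^2/4$, so $d_i\ge4Q^7$. In particular $d_i-1\ge Q^7$.

Let E be the set of exact vertices of B, and let ζ be the column $(z_i-z_{k+1})_{i\in B}$. Then $M_B\zeta=(\omega_i)_{i\in B}$. Since $M_B$ is nonsingular and ζ ≠ 0, the block has at least one inexact vertex. It has at most two, by Theorem 1(iv) and the inequality $(\Delta/(2N))^3>\Delta^2$.

If it has two, Theorem 1(iv) with W = B gives $Q^{7|E|}\le4N^2$.

If it has only one, say u, Cramer's rule gives $\zeta_u=\omega_u\tau(E)/\Delta$. Since $|\omega_u|\ge\Delta$, we get $\tau(E)\le|\zeta_u|\le N$. Theorem 1(iv) with W = E then gives $Q^{7|E|}\le N^2$.

In both cases $Q^{7|E|}\le4Q^{20}<Q^{21}$. Hence |E| ≤ 2 and k ≤ 4. ∎

**Proof of Theorem 5.** Every integer solution satisfies $\sum_i x_i(z_i-z_0)\equiv(\Delta-1)/2 \pmod\Delta$. The left side has absolute value at most N|x|, so γ ≥ (Δ − 1)/(2N).

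Put g = ⌊Δ/(3mN)⌋, which is at least 2 for large Δ. All $g^m$ points with $x\in\{0,\dots,g-1\}^m$ have |x| < γ, so they must all be deleted. By Lemmas 3 and 4, a strip contains at most $\Delta g^4$ of them. Hence $T(\gamma-1)\ge g^{m-4}/\Delta$. Since N depends only on m, the theorem follows. ∎

Finally we return to the elementary steps of Section 3.3. For these the lower bound is exponential even when the gap is 1.

**Theorem 6.** *Let (1) be progression-free, with $c_0$ not divisible by Δ. For every dual feasible full form and every order of selecting violated columns, escalation takes at least*

$$\frac{2^m}{4m\Delta^2}-1$$

*elementary steps. On the other hand, every problem (1) has a dual feasible full form that takes at most $3\Delta^{m-1}$ steps. The worst case over problems with pivot Δ, when the best form and order are used, is $\exp(\Delta^{1+o(1)})$.*

**Proof of Theorem 6.** If k = m, then $2^m\le\Delta^2$ and the lower bound is trivial. Let k < m. Write d for the column $(d_i)$ and $d^*$ for its largest component.

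By Lemma 2, $H_i\ge H_m=R_m$ for 1 ≤ i ≤ m. Lemma 2(b) and Theorem 1(iv) then give

$$H_id\ \ge\ \prod_{j>k}(d_j-1)\ \ge\ \Delta^{-2}\prod_{j=1}^m(d_j-1)\ \ge\ \frac{2^md^*}{4\Delta^2}. \tag{8}$$

Since Δ does not divide $c_0$, we have γ ≥ 1. By (5) and (8), $(y^*-cM^{-1})d\ge2^md^*/(4\Delta^2)$. The initial rounding accounts for less than $md^*$ of this amount. It remains to show that a step increases ℓd by at most $md^*$.

Consider the slack vector $x=\ell M-c$. Initially $x=\varphi M$ with $\varphi\in[0,1)^m$. Hence |x| ≥ 0, and $x_i<d_i$ for every i.

A step in column j preserves both properties. It adds a multiple of row j, whose sum is nonnegative. It brings $x_j$ into $[0,d_j)$, and it increases no other slack.

Before the step we therefore have $-x_j\le\sum_{i\ne j}x_i<(m-1)d^*$. The increase in ℓd equals the increase in $x_j$, so it is less than $md^*$. This proves the lower bound.

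For the upper bound use the form of Theorem 3. Let $\sigma_i$ be the sum of the components of $R_1+\dots+R_i$. Then $\sigma_1=1/\Delta$, and (6) gives

$$\sigma_i=(1+a_i)\sigma_{i-1}+1\le\Delta\sigma_{i-1}+1.$$

By induction, $\sigma_i+1\le3\Delta^{i-2}$ for i ≥ 2. Each $H_i$ has component sum at most $\sigma_m$. By (5), the total increase of the bounds is thus at most $\gamma\sigma_m\le3\Delta^{m-1}$, and each step contributes at least 1.

For the last assertion, the upper bound follows from m < Δ. For the lower bound, take the $t_i$ from the proof of Theorem 4, requiring only that Δ > 2N. This permits $m=\Delta^{1-o(1)}$. ∎

**Remark 2.** By (4), $H_id$ is the expected time for a random walk from i to reach the sink. In the progression-free case, every directed multigraph with reduced Laplacian lattice L therefore has expected absorption time at least $2^m/\Delta^2$ from every nonsink vertex. The graphs whose existence is proved in [15] can thus be forced to have exponential absorption time, even by a lattice of index $m^{1+o(1)}$.

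## 6. Example Problems and Comments

**Example problem 1.** Take Δ = 13 and t = (3, 4, 1):

$$
\begin{aligned}
\text{Minimize}\quad&11w_1+10w_2+13w_3\\
\text{subject to}\quad&10w_1+9w_2+13w_3\ge170,\qquad w\ge0,\ \ w\text{ integer}.
\end{aligned}
$$

The optimum is w = (0, 3, 11), at cost 173. We display the matrix (−Ub | M) twice: on the left after Glover's Step 2, and on the right for the form of Theorem 3.

$$
\left(\begin{array}{r|rrr}2&1&0&-3\\3&0&1&-4\\-13&0&0&13\end{array}\right)
\qquad\qquad
\left(\begin{array}{r|rrr}0&13&-13&0\\0&-10&11&-1\\-1&-7&0&8\end{array}\right)
$$

The left form is dual infeasible. Rounding its third variable from 170/13 to 14 gives $3x_1+4x_2+x_3\ge12$, which proves the bound 173 at once.

The right form is dual feasible. Its bounds start at (1007, 1190, 170) and must rise to (1027, 1214, 173). The only one of its variables that can be fractional at integer x is

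$$y_1=(13090+88x_1+87x_2+77x_3)/13.$$

The successive differences 1, 10, 77 of the numbers 88, 87, 77, 0 show the growth described in Lemma 2.

**Example problem 2.** Let $t_0,\dots,t_{127}$ be the 128 integers whose ternary expansions have at most seven digits, all equal to 0 or 1. Index them so that $t_0=0$ and $t_{127}=1$. They contain no three-term progression, and the largest is 1093. Take the prime $\Delta=2^{19}-1$ and

$$c_0=\Delta(\Delta+1)-128\cdot1093.$$

The proof of Theorem 4 applies to this problem in 127 variables. The pseudo primal-dual algorithm reaches the optimal solution at its second pivot and stops within 1094 pivots. A procedure that rounds or branches only on variables of dual feasible full forms needs more than $2^{70}$ operations to establish the optimal value.

These problems are not hard in themselves, since their group problems are shortest path problems on Δ nodes. The difficulty comes from demanding the sign pattern on every column of the basis together with dual feasibility. Glover's algorithm first has the one and later has the other, and it never needs both at once.

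We have not determined what happens for forms on an intermediate number of columns, or for forms made from nonnegative combinations of columns. The proof of Theorem 1 counts exactly Δ spanning trees, and that count is not available in either case.
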